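# GLOBAL COMPARISON OF THE TWO FORMS OF HALF-QUADRATIC REGULARIZATION: THE ADDITIVE FORM CAN WIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex edge-preserving cost-functions are commonly minimized by the multiplicative or the additive form of half-quadratic regularization. The multiplicative form has the tighter majorant and the better asymptotic rate. We show that, from a common starting point, it can nevertheless need arbitrarily many more iterations. For every convex edge-preserving potential to which both forms apply, we construct observation operators for which the multiplicative error approximates any finite decreasing sequence, from the second iteration on, while the relative additive error is at most $C/k$.

For the Huber potential we find the exact order of the worst case. Consider the problems that the additive form solves in two iterations and whose solution has edges at most $\kappa$ times the threshold, with $\kappa$ large. The largest relative error after $k$ multiplicative iterations is of order $\min\{1,\kappa/k\}$. The upper bound follows from a comparison that holds for all operators, data and starting points, under a Lipschitz condition on the potential.

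## 1. INTRODUCTION

An image $x\in\mathbb R^N$ is to be recovered from data $y$ by minimizing

$$J(x)=\tfrac12\|Ax-y\|^2+\sum_i\phi(g_i^Tx).\tag{1}$$

Here $A$ is the observation operator, the $g_i^T$ are the rows of a matrix $G$, and $\ker A\cap\ker G=\{0\}$. The regularization parameter has been absorbed into $A$ and $y$. Throughout, the potential satisfies the following condition.

**(H)** $\phi$ is even, convex and $C^1$, with $\phi(0)=0$. The weight $s(t)=\phi'(t)/t$ is nonincreasing on $(0,\infty)$, with $s(0):=s(0^+)=1$ and $s(t)\to0$ as $t\to\infty$.

These are the usual conditions for a convex edge-preserving potential, normalized so that the additive majorant is as tight as possible. The main examples are $\alpha\sqrt{\alpha^2+t^2}-\alpha^2$ and the Huber function

$$\phi(t)=t^2/2\ \text{ if }|t|\le\alpha,\qquad \phi(t)=\alpha|t|-\alpha^2/2\ \text{ if }|t|>\alpha.\tag{2}$$

The *multiplicative* form of half-quadratic (HQ) regularization, due to Geman & Reynolds [1], and the *additive* form, due to Geman & Yang [2], generate respectively

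$$x_{k+1}=\big(A^TA+G^T\mathrm{diag}(s(Gx_k))\,G\big)^{-1}A^Ty,\tag{3}$$

$$z_{k+1}=(A^TA+G^TG)^{-1}\big(A^Ty+G^T\sigma(Gz_k)\big),\qquad \sigma(t)=t-\phi'(t).\tag{4}$$

Scalar functions act componentwise. We always take $z_0=x_0$, denote a minimizer by $\hat x$, and write

$$e_k^M=J(x_k)-J(\hat x),\qquad e_k^A=J(z_k)-J(\hat x),\qquad e_0=e_0^M=e_0^A.$$

Nikolova & Ng [3, 4] asked which form is faster. Their local analysis and their experiments indicate that (3) needs fewer iterations, while each iteration of (4) is cheaper. This agrees with the fact that (3) uses the sharpest quadratic majorant of $\phi$ [5]. Allain, Idier & Goussard [6], whose work is the closest to ours, showed that the advantage in asymptotic rate need not survive when scale and relaxation parameters are tuned. All these rate comparisons are local.

Known global estimates for (3) include linear convergence [7] and $O(1/k)$ bounds involving the size of a level set [8, 9]. Stronger estimates hold under a null space property [10] or for modified weights [11, 12]. They do not compare the two trajectories on a given problem. This paper makes that comparison.

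- Theorem 1 bounds the error of each form by that of the other, on every problem, when $1/s$ is Lipschitz. Let $\kappa$ be the height of the largest edge in units of $\alpha$. Up to a change of accuracy and factors depending on it, the multiplicative form loses at most $\kappa$ *iterations*, while the additive form loses at most a *factor* $\kappa$.
- Theorem 2 shows, for every potential satisfying (H), that the multiplicative form can stall while the additive form is fast. From the second iteration on, its error can approximate any finite decreasing sequence. This is an analogue of the theorem of Greenbaum, Pták & Strakoš on GMRES [13].
- Theorem 3 gives matching bounds for the Huber potential. For large $\kappa$ and small $\varepsilon$, the additive form can find $\hat x$ exactly in two iterations while the multiplicative form needs order $\kappa/\varepsilon$ iterations to reach relative error $\varepsilon$.

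The lower bounds use specially constructed operators $A$, whose dimension grows with $\kappa$. Straszak & Vishnoi [11] observed that reweighting without smoothing fails if a necessary coordinate becomes zero. Under (H) such a coordinate can recover, and the difficulty is to delay its recovery for the longest possible time.

## 2. PRELIMINARIES ON THE TWO FORMS

The facts in this section are standard.

### 2.1. Multiplicative form

Since $s$ is nonincreasing on $[0,\infty)$,

$$\phi(b)\le\phi(a)+\tfrac12s(a)(b^2-a^2),\qquad a,b\in\mathbb R.\tag{5}$$

Inserting (5) in (1) with $a=g_i^Tx_k$ gives a quadratic majorant of $J$. It equals $J$ at $x_k$ and is minimized by $x_{k+1}$. Hence

$$J(x_k)-J(x_{k+1})\ge\tfrac12\sum_i s(g_i^Tx_k)\,\big(g_i^T(x_{k+1}-x_k)\big)^2.\tag{6}$$

### 2.2. Additive form

For $0\le a\le b$ we have $0\le\phi'(b)-\phi'(a)\le s(a)(b-a)$, so $\phi'$ is 1-Lipschitz. Replace $\phi(t)$ in (1) by $\phi(a)+\phi'(a)(t-a)+\frac12(t-a)^2$ with $a=g_i^Tz_k$. The resulting quadratic lies between $J(x)$ and $J(x)+\frac12\|G(x-z_k)\|^2$, and it is minimized by $z_{k+1}$. Thus, for every $x'$,

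$$J(z_{k+1})+\tfrac12\|G(x'-z_{k+1})\|^2\le J(x')+\tfrac12\|G(x'-z_k)\|^2.$$

Taking $x'=z_k$ shows that $J(z_k)$ is nonincreasing. By summation and the Cauchy–Schwarz inequality, it also gives

$$\|G(z_m-x_0)\|^2\le 2m\,e_0.\tag{7}$$

Summing with $x'$ fixed gives the usual proximal gradient estimate [14]:

$$J(z_k)-J(x')\le\frac{\|G(x'-x_0)\|^2}{2k}.\tag{8}$$

## 3. COMPARISON FROM A COMMON STARTING POINT

In this section we also assume that

$$|1/s(t)-1/s(t')|\le|t-t'|/\alpha\quad\text{for all }t,t'.\tag{9}$$

Both potentials of the Introduction satisfy (9). Put $\kappa(x)=1+\|Gx\|_\infty/\alpha$.

**Theorem 1.** *Assume (H) and (9). For every problem (1), all $x_0,x'\in\mathbb R^N$ and all $k,m\ge1$,*

$$J(x_k)-J(x')\le\frac{\frac12\|G(x'-x_0)\|^2+\kappa(x')\,e_0}{k},\tag{10}$$

$$e_k^M\le e_m^A+\frac{m+\kappa(z_m)}{k}\,e_0,\qquad\quad e_k^A\le e_m^M+\frac{m\,\max_{j<m}\kappa(x_j)}{k}\,e_0.\tag{11}$$

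*Proof.* We use the Bregman distance whose Hessian is $s$. This is the natural potential for the corresponding continuous flow [15]; see also [11]. With $\zeta_i=g_i^Tx'$, let

$$D_i(t)=\int_{\zeta_i}^t(u-\zeta_i)s(u)\,du,\qquad D(x)=\sum_iD_i(g_i^Tx).$$

Then $0\le D(x)\le\frac12\|G(x-x')\|^2$.

Write $a_i=g_i^Tx_k$ and $b_i=g_i^Tx_{k+1}$. By (3), the gradient of the data term at $x_{k+1}$ is $-\sum_is(a_i)b_ig_i$. Convexity gives $J(x_{k+1})-J(x')\le\sum_iT_i$ where, omitting the index,

$$T=\phi(b)-\phi(\zeta)+s(a)b(\zeta-b).$$

Use $\phi(\zeta)\ge\phi(a)+s(a)a(\zeta-a)$, and then (5):

$$\begin{aligned}T&\le\phi(b)-\phi(a)-s(a)(b^2-a^2)+\zeta s(a)(b-a)\\&\le\phi(a)-\phi(b)+\zeta s(a)(b-a)\\&=D_i(a)-D_i(b)+\zeta\int_a^b\big(s(a)-s(u)\big)\,du.\end{aligned}$$

By (9) and $s\le1$, we have $|s(a)-s(u)|\le s(a)|u-a|/\alpha$. The last term is therefore at most $|\zeta|s(a)(b-a)^2/(2\alpha)$. With (6) we obtain

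$$J(x_{k+1})-J(x')\le D(x_k)-D(x_{k+1})+\kappa(x')\big(J(x_k)-J(x_{k+1})\big).\tag{12}$$

Summation and the monotonicity of $J(x_k)$ prove (10).

The first bound in (11) follows from (10) with $x'=z_m$ and from (7). For the second, (9) gives $1/s(g_i^Tx)\le\kappa(x)$. Hence (6) yields $\|G(x_m-x_0)\|^2\le2m\,e_0\max_{j<m}\kappa(x_j)$, and we apply (8) with $x'=x_m$. ⋄

Let $N^M(\varepsilon)$ and $N^A(\varepsilon)$ be the numbers of iterations needed to reach the error $\varepsilon e_0$, where $0<\varepsilon<1$. If $\kappa$ bounds the values of $\kappa(\cdot)$ occurring in (11), then

$$N^M(2\varepsilon)\le\Big\lceil\frac{N^A(\varepsilon)+\kappa}{\varepsilon}\Big\rceil,\qquad N^A(2\varepsilon)\le\Big\lceil\frac{\kappa\,N^M(\varepsilon)}{\varepsilon}\Big\rceil.$$

The factor $\kappa$ in the second bound occurs already in dimension one. Take (2) with $\alpha=1$, $x_0=U\ge2$ and $J(x)=\phi(x)-(1-1/m)x$. Up to a constant, this is a limit of problems (1) with $A\to0$. Iteration (3) is $x\mapsto(1-1/m)\max\{1,x\}$, which multiplies the error by at most $1-1/m$. Iteration (4) subtracts $1/m$ while $x\ge1$, so it needs at least $m(U-1)/2$ steps to halve the error.

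The remaining sections show that the term $\kappa$ in the first bound is also necessary.

## 4. CONVERGENCE CURVES FOR THE MULTIPLICATIVE FORM

In this section $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\phi$.

**Theorem 2.** *Assume (H). Each of the following behaviors occurs for some problem (1) with $G=I$ and $A$ invertible, and some $x_0\ne\hat x$.*

*(i) Given any $1=d_2>d_3>\dots>d_n>0$ and any $\eta>0$,*

$$|e_k^M/e_2^M-d_k|\le\eta\quad\text{for }2\le k\le n.$$

*(ii) Given any sufficiently large $U$, we have $\|x_0\|_\infty=\|\hat x\|_\infty=U$ and*

$$e_k^M\ge c\,e_0\quad\text{for all }k\le c/s(U).$$

*In both cases*

$$e_0+\|x_0-\hat x\|^2\le C\,e_2^M,\qquad e_k^A\le C\,e_2^M/k\quad(k\ge1).\tag{13}$$

*If $\phi$ is the Huber function, then also $z_2=\hat x$.*

When $\phi'$ is bounded, $1/s(U)$ is of order $U$. If (9) also holds, the delay in (ii) is then of order $\kappa(\hat x)$, the longest that (10) allows.

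The proof prescribes the iterates first and finds $A$ afterwards, as in performance estimation [16]. The first two iterations erase large edges that were correct in $x_0$. These edges are then held near zero by oscillations and released one group at a time. The decrease of $J$ due to each release pays for the oscillation of the remaining groups. For the Huber function we rescale so that $\alpha=1$.

### 4.1. Prescribing the iterates

Given vectors $\hat x,x_0,\dots,x_n\in\mathbb R^N$, define, with componentwise products,

$$v_k=x_k-\hat x,\qquad q_k=\phi'(\hat x)-s(x_{k-1})x_k,\qquad \Gamma=\big(\langle q_j,v_k\rangle\big)_{1\le j,k\le n}.$$

Let $B(t,u)=\phi(t)-\phi(u)-\phi'(u)(t-u)$, so that $0\le B(t,u)\le(t-u)^2/2$. The next lemma uses the classical solution of multiple secant equations [17].

**Lemma 1.** *Suppose that $\Gamma$ is symmetric and positive definite. Let $R$ be symmetric, with $0\preceq R\preceq I$ and $\ker R=\mathrm{span}\{v_1,\dots,v_n\}$. Then*

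$$Q=\sum_{j,k=1}^n(\Gamma^{-1})_{jk}\,q_jq_k^T+R$$

*is positive definite. For $G=I$, $A=Q^{1/2}$ and $y=A\hat x+A^{-1}\phi'(\hat x)$, the vectors $x_1,\dots,x_n$ are the iterates (3), $\hat x$ is the minimizer, and*

$$J(x)-J(\hat x)=\tfrac12\langle x-\hat x,Q(x-\hat x)\rangle+\sum_iB(x_i,\hat x_i).\tag{14}$$

*Proof.* We have $Qv_k=q_k$ for $1\le k\le n$. Both terms of $Q$ are positive semidefinite. On $\ker R$, the quadratic form of $Q$ has matrix $\Gamma$ in the basis $(v_k)$, so $Q$ is positive definite.

The gradient of the data term is $Q(x-\hat x)-\phi'(\hat x)$, which gives (14). At $x_k$ it equals $-s(x_{k-1})x_k$, which is (3). ⋄

### 4.2. Blocks of coordinates

A *block* consists of a target $\hat u\in\mathbb R$, a positive rational mass, and independent random variables $u_0,\dots,u_n$. Each $u_k$ takes at most two values, with rational probabilities.

Finitely many blocks define deterministic vectors as follows. Choose an integer $N_0$ such that $N_0\times\text{mass}\times\text{probability}$ is an integer for every outcome of every block. For each outcome, create that many coordinates, on which $\hat x$ equals $\hat u$ and $x_k$ equals $u_k$. Sums over coordinates become $N_0$ times mass-weighted sums of expectations. We omit the factor $N_0$, which multiplies $\Gamma$, the errors and the squared norms alike.

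For one block, put

$$m_k=\mathbb Eu_k,\qquad w_k=\mathbb E\,s(u_k),\qquad p_k=w_{k-1}m_k.$$

By independence, its contribution to $\Gamma_{jk}$ per unit mass is

$$(\phi'(\hat u)-p_j)(m_k-\hat u)-\delta_k\mathbf 1_{j=k}+\rho_k\mathbf 1_{j=k+1},\tag{15}$$

where $\delta_k=w_{k-1}\mathrm{Var}(u_k)$ and $\rho_k=-m_{k+1}\mathrm{Cov}(s(u_k),u_k)$.

When the means are positive, two laws allow us to change $w_k$ without changing $m_k$.

*Splitting law.* Let $u_k=m_k\pm h$ with equal probabilities, where $0\le h\le m_k$. By continuity in $h$, every value $w_k\in[s(m_k),1/2]$ is attained. Since $u_k\ge0$ and $s$ is nonincreasing, $0\le-\mathrm{Cov}(s(u_k),u_k)\le w_km_k$. Hence

$$\delta_k\le p_km_k,\qquad 0\le\rho_k\le p_{k+1}m_k.\tag{16}$$

*Sign law.* Let $m_k\le m\le2m_k$ with $m_k/m$ rational, and let $u_k=\pm m$ with mean $m_k$. Then

$$w_k=s(m),\qquad\rho_k=0,\qquad\delta_k=p_k\frac{m^2-m_k^2}{m_k}\le3p_k(m-m_k).\tag{17}$$

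### 4.3. Edge blocks

Fix positive rationals $\pi_3,\dots,\pi_{n+1}$ with sum 1, and a positive rational $\theta\le1/32$. Put

$$\lambda=\theta^{-2}s(U),\qquad P=\phi'(U)+\lambda U,\qquad\nu=P/U+\theta\,\pi_{\max}.$$

Note that $PU/2\le\lambda U^2\le PU$, and that $P/U=(1+\theta^{-2})s(U)\to0$ as $U\to\infty$. We take $U$ so large that $P\le U/8$.

For each release time $\tau\in\{3,\dots,n+1\}$, create an *edge block* with mass $\pi_\tau$, target $U$, $u_0=U$, and means

$$m_k=\begin{cases}U&k=1,\\2P+\theta U\,2^{k+1-\tau}&2\le k<\tau,\\(1-\theta)U&k=\tau,\\U&k>\tau.\end{cases}\tag{18}$$

The last variable $u_n$ is deterministic. We choose the other laws so that

$$p_k=\phi'(U)-\lambda Y_k^\tau\quad(1\le k\le n),\qquad\text{where }Y_k^\tau=m_k-U.\tag{19}$$

For $p_1$ this is automatic. For $k\ge\tau$, give $u_k$ the sign law with $m=U$, so that $p_{k+1}=\phi'(U)$. For $1\le k<\tau$, the prescribed values satisfy

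$$2P\le m_{k+1}\le m_k/\theta,\qquad\phi'(U)/\theta\le p_{k+1}\le P.\tag{20}$$

The required weight $w_k=p_{k+1}/m_{k+1}$ therefore obeys

$$s(m_k)\le\phi'(U)/m_k\le w_k\le1/2,$$

and a splitting law provides it.

By (15) and (19), the edge blocks contribute to $\Gamma$ the symmetric matrix

$$F=\lambda\sum_\tau\pi_\tau\,Y^\tau(Y^\tau)^T,$$

together with diagonal entries $-\bar\delta_k$ and subdiagonal entries $\bar\rho_k$. The bars denote mass-weighted sums. By (16)–(18) these sums are nonnegative, and

$$\bar\delta_1,\bar\rho_1\le PU,\qquad\bar\delta_k,\bar\rho_k\le2P^2+9\theta PU\pi_{\max}\le9\nu PU\quad(k\ge2).\tag{21}$$

The first row and column of $F$ vanish. The next lemma bounds the rest from below.

**Lemma 2.** *For $\xi=(\xi_2,\dots,\xi_n)$, we have $\xi^TF\xi\ge\frac1{32}\pi_{\min}PU\,\|\xi\|^2$.*

*Proof.* Put $X_\tau=\sum_{2\le k<\tau}\xi_k$ and $\xi_{n+1}=0$. Since $\xi_k=X_{k+1}-X_k$ and $X_2=0$, we have $\|\xi\|\le2\|X\|$. By (18),

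$$\langle Y^\tau,\xi\rangle=-(U-2P)X_\tau+\theta U\Big(\sum_{2\le k<\tau}2^{k+1-\tau}\xi_k-\xi_\tau\Big).$$

As a vector indexed by $\tau$, the expression in parentheses has norm at most $3\|\xi\|\le6\|X\|$. Consequently

$$\Big(\sum_\tau\langle Y^\tau,\xi\rangle^2\Big)^{1/2}\ge(U-2P-6\theta U)\|X\|\ge\tfrac9{16}U\|X\|.\tag{22}$$

This is at least $U\|X\|/2\ge U\|\xi\|/4$. The claim follows from $\lambda U^2\ge PU/2$. ⋄

### 4.4. Symmetry and positivity

Fix rationals $0<a<L$ with $s(L)<s(a)$. For the Huber function take $a=1/2$ and $L=2$.

*Correcting blocks.* For $1\le k<n$ and $\ell\in[a,L]$, consider the deterministic block with target $a$, $u_k=-\ell$, and $u_j=a$ for $j\ne k$. Per unit mass, its only contributions to $\Gamma$ are

$$-s(a)(a+\ell)^2\ \text{ at }(k,k),\qquad-a(a+\ell)\big(s(a)-s(\ell)\big)\ \text{ at }(k+1,k).$$

As $\ell$ goes from $a$ to $L$, the second entry moves continuously from $0$ to some $-\beta<0$. Given $\rho>0$, choose a rational mass in $[\rho/\beta,2\rho/\beta]$, and then choose $\ell$ so that the subdiagonal contribution is exactly $-\rho$. In this way any entry $\rho\ge0$ at $(k+1,k)$ can be cancelled, at a cost of at most $C_1\rho$ at $(k,k)$, where $C_1=2(a+L)^2/\beta$.

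*Starting block.* This is the only block on which $x_0\ne\hat x$. It has target $a$, and

$$u_0=\pm L,\qquad u_1=a'>a,\qquad u_k=a\quad(k\ge2).$$

On this block the vectors $q_j$ are constant. They vanish for $j\ge3$, and for $j=1,2$ they equal

$$b_1=s(a)a-s(L)a',\qquad b_2=\big(s(a)-s(a')\big)a\ge0.$$

Fix $a'$ so close to $a$ that $b_1>C_1b_2$. For the Huber function take $a'=3/4$, so that $b_1=1/8$ and $b_2=0$, and give the two signs of $u_0$ equal probabilities. For other potentials, choose the probabilities so that $\mathbb Eu_0=a$.

With mass $\mu$, this block contributes $\mu(a'-a)b_j$ at $(j,1)$ for $j=1,2$, and nothing else. Choose a rational $\mu\le CPU$ such that

$$\mu(a'-a)(b_1-C_1b_2)\ge(2+C_1)PU.$$

Now cancel all subdiagonal entries outside $F$ with correcting blocks. By (21),

$$\Gamma=F+\mathrm{diag}(\Delta_1,-\Delta_2,\dots,-\Delta_n),\qquad\Delta_1\ge PU,\qquad0\le\Delta_k\le C\nu PU\quad(k\ge2).$$

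By Lemma 2, there is $c_0\in(0,1)$, depending only on $\phi$, such that $\Gamma$ is symmetric and positive definite whenever

$$\nu\le c_0\,\pi_{\min}.\tag{23}$$

### 4.5. Proof of Theorem 2

Assume (23). Apply Lemma 1 with $R=\Pi$, the orthogonal projector onto $\{v_1,\dots,v_n\}^\perp$.

*Initial error.* We have $\|v_0\|^2\le\mu(a+L)^2\le CPU$. Let $\chi_j=\langle q_j,v_0\rangle$. By (14),

$$e_0\le\tfrac12\chi^T\Gamma^{-1}\chi+\|v_0\|^2.$$

If $\mathbb Eu_0=a$ on the starting block, then $\chi=0$. In the Huber case only $\chi_1=-\mu/16$ is nonzero, and $\chi^T\Gamma^{-1}\chi=\chi_1^2/\Delta_1\le CPU$. In both cases

$$e_0+\|x_0-\hat x\|^2\le CPU.\tag{24}$$

*Multiplicative errors.* Let $2\le k\le n$. By (18), $(Y_k^\tau/U)^2=\mathbf 1_{k<\tau}+O(\theta+P/U)$. The terms $B$ in (14) are bounded as follows.

- On edge blocks $u_k\in[-U,2U]$. Since $\phi'(2U)\le2\phi'(U)$, we have $B(u_k,U)\le4U\phi'(U)=4\theta^2\lambda U^2$.
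- The correcting block for time $k$ contributes $O(\bar\rho_k)=O(\nu PU)$.
- All other blocks are at their targets.

The quadratic term in (14) is $\Gamma_{kk}/2$. Therefore

$$e_k^M=\tfrac12\lambda U^2\Big(\sum_{\tau>k}\pi_\tau+O(\theta+P/U)\Big).\tag{25}$$

When $\theta+P/U$ is small, this gives $e_2^M\ge PU/8$. Then (13) follows from (24) and (8).

For (i), we may assume by approximation that the $d_k$ are rational. Put $d_{n+1}=0$ and $\pi_\tau=d_{\tau-1}-d_\tau$. Take $\theta$ small, and then $U$ large. Condition (23) holds, and (25) gives the required precision.

For (ii), fix a sufficiently small $\theta\le c_0/2$ depending only on $\phi$, and take

$$n-1=\lfloor c_0U/(2P)\rfloor,\qquad\pi_\tau=1/(n-1).\tag{26}$$

Then (23) holds, and $n$ is of order $1/s(U)$. For large $U$ and $2\le k\le n/2$, (24) and (25) give $e_k^M\ge\lambda U^2/8\ge c\,e_0$. The cases $k=0,1$ follow by monotonicity.

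*Termination of the additive form for the Huber function.* Since $\hat x$ is a fixed point of (4),

$$(Q+I)(z_{k+1}-\hat x)=\sigma(z_k)-\sigma(\hat x).$$

The vector $r=\sigma(x_0)-\sigma(\hat x)$ equals $\pm1$ on the starting block, has sum zero there, and vanishes elsewhere. For $j\ge1$, both $q_j$ and $v_j$ are constant on that block, so they are orthogonal to $r$. Hence $Qr=Rr=r$ and $z_1=\hat x+r/2$.

On the starting block, $z_1$ takes the values $0$ and $1$, while $\hat x=1/2$. The function $\sigma$ vanishes on $[-1,1]$. Thus $\sigma(z_1)=\sigma(\hat x)$, and $z_2=\hat x$. ⋄

## 5. THE WORST CASE FOR THE HUBER POTENTIAL

For the Huber function, the term $\kappa/k$ in (11) is attained at every iteration count.

**Theorem 3.** *Let $\phi$ be given by (2). Let $\mathcal E(\kappa,K)$ be the supremum of $e_K^M/e_0$ over all problems (1), in any dimension, and all starting points such that $e_0>0$, $z_2$ is a minimizer and $\kappa(z_2)\le\kappa$. There are absolute constants $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $K\ge1$,*

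$$c\,\min\{1,\kappa/K\}\le\mathcal E(\kappa,K)\le\min\{1,(\kappa+2)/K\}.$$

*Proof.* The upper bound follows from monotonicity and (11) with $m=2$. For the lower bound we add coordinates that drift away from their targets while the edges are held down, and that return very slowly.

Take $\alpha=1$ and $U=\lfloor\kappa\rfloor-1$. Choose $\theta$, $n$ and $\pi_\tau$ as in (26). Then $P=1+\theta^{-2}$ is an absolute constant, $\lambda=\theta^{-2}/U$, and $n\le\kappa$ is of order $U$. Put $W=2nU/\theta$, and choose a rational $\gamma$ with

$$\tfrac12\,10^{-5}\le\gamma(\kappa+K)\le10^{-5}.$$

*Step 1: companion blocks.* For each $\tau$, add a deterministic block with mass $W\pi_\tau$, target $1-\gamma$ and values $t_k=1-\gamma+h_k$. We omit the superscript $\tau$ on $t_k$ and $h_k$. Set $h_0=h_1=0$, redefine

$$Y_k^\tau=m_k-U+\theta Uh_k\mathbf 1_{k<\tau}$$

with $m_k$ as in (18), and determine $h_k$ for $k\ge2$ by

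$$t_k=\max\{1,t_{k-1}\}\Big(1-\gamma-\frac{Y_k^\tau}{2nU}\Big).\tag{27}$$

Equation (27) also holds for $k=1$.

We claim that $0\le h_k\le1$ and $t_k\le(1+\frac1{2n})^k<1.65$. Equation (27) is linear in $h_k$, and its left side minus its right side is increasing in $h_k$. For $h_k\in[0,1]$ we have $-Y_k^\tau/U\in[0,1]$. By induction, the difference is nonpositive at $h_k=0$ and positive at $h_k=1$, which proves the claim. All the $h_k$ are rational.

For $2\le k<\tau$ we have $-Y_k^\tau/U\ge1/2$, so the last factor in (27) is at least $1+\frac1{8n}$. For $k>\tau$ it equals $1-\gamma$. It follows that

$$0\le h_k-h_{k-1}\le1/n\quad(2\le k<\tau),\qquad0\le h_k-h_{k+1}\le2\gamma\quad(k\ge\tau),\tag{28}$$

$$t_n\ge\tfrac{17}{16}(1-\gamma n)\ge1.05\qquad\text{if }\tau\ge n/2+2.\tag{29}$$

The companions in (29) have total mass at least $W/2$.

*Step 2: modified edge blocks.* Replace the edge means by

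$$\tilde m_k=m_k-\theta Uh_k\mathbf 1_{k\ge\tau}.$$

Then $Y_k^\tau=\tilde m_k-U+\theta Uh_k$ for all $k$. We again require $p_k=1-\lambda Y_k^\tau$.

For $1\le k<\tau$, the inequalities (20) hold for the new means, because $\theta U\le-Y_{k+1}^\tau\le U$. So a splitting law is available. For $k\ge\tau$, use the sign law with $m=\tilde m_{k+1}\ge\tilde m_k$, which gives $p_{k+1}=1$. By (17) and (28), $\delta_\tau\le6\theta PU$, and $\delta_k\le6\gamma\theta U$ for $k>\tau$. Thus (21) remains valid.

By (27), the vector $q_j$ equals $Y_j^\tau/(2nU)$ on the companion of $\tau$. Since $W/(2nU)=\lambda\theta U$, the first terms of (15) for an edge block and its companion add up to

$$\pi_\tau\lambda Y_j^\tau(\tilde m_k-U+\theta Uh_k)=\pi_\tau\lambda Y_j^\tau Y_k^\tau.$$

So $F$ has the same form as before.

Lemma 2 also remains valid. Summation by parts and (28) give

$$\Big|\sum_{2\le k<\tau}h_k\xi_k\Big|\le|X_\tau|+\frac1n\sum_k|X_k|.$$

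The new term in $Y^\tau$ therefore changes the left side of (22) by at most $2\theta U\|X\|\le U\|X\|/16$. This leaves the lower bound $U\|X\|/2$ that the lemma uses.

Add the starting and correcting blocks as in Section 4.4. Apply Lemma 1 with

$$R=\omega\Pi+(1-\omega)\,rr^T/\|r\|^2,$$

where $\omega\in(0,1)$ is chosen below. Since $Rr=r$, the arguments of Section 4.5 give $z_2=\hat x$ and $e_0\le CU$. Also $\kappa(\hat x)=U+1\le\kappa$.

*Step 3: a distant point that is almost optimal.* Let $v'$ equal $-\theta Uh_n$ on the edge block $\tau$, $h_n$ on its companion, and $0$ on the remaining blocks. Put $x'=\hat x+v'$, so that $\kappa(x')\le\kappa$.

The identity $W/(2nU)=\lambda\theta U$ gives $\langle q_j,v'\rangle=0$ for every $j$, and clearly $\langle r,v'\rangle=0$. Hence $\langle v',Qv'\rangle\le\omega\|v'\|^2$. We have $B(t,U)=0$ for $t\ge1$, and $B(1-\gamma+h,1-\gamma)\le\gamma h$ for $h\ge0$. For $\omega$ small enough, (14) yields

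$$J(x')-J(\hat x)\le2\gamma W.\tag{30}$$

At time $n$ all blocks are deterministic. The vectors $x_n$ and $x'$ differ only on the edge blocks $\tau\in\{n,n+1\}$, and there by at most $U$. These are also the only values of $\tau$ with $Y_n^\tau\ne0$. Let $D$ be the potential of Section 3, centered at $x'$. Then

$$D(x_n)\le\frac{U^2}{n-1}\le CU,\qquad e_n^M\le\frac{\lambda U^2}{n-1}+\gamma W\le C+\gamma W.$$

*Step 4: slow return.* Let $k=\max\{K,n\}$. Sum (12) from $n$ to $k-1$. By (30), each left side is at least $-2\gamma W$, so

$$D(x_k)\le D(x_n)+\kappa\,e_n^M+2K\gamma W\le CU+2\cdot10^{-5}W\le3\cdot10^{-5}W.$$

The last inequality holds for large $\kappa$, since $W$ is of order $U^2$.

Consider the companion coordinates in (29), on which $x'\in[1.05,2]$. If such a coordinate of $x_k$ is at most $1.02$, its term in $D(x_k)$ is at least $s(2)(0.03)^2/2>2\cdot10^{-4}$. These coordinates thus have mass less than $W/4$. The others have mass at least $W/4$, and each has $B\ge0.02\,\gamma$. By (14),

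$$e_K^M\ge e_k^M\ge\frac{\gamma W}{200}\ge\frac{c\,U^2}{\kappa+K}\ge\frac{c'\kappa}{\kappa+K}\,e_0.$$

This proves the lower bound. ⋄

The number two in Theorem 3 cannot be lowered. Suppose that $z_1=\hat x$. Then $G^T(\sigma(Gx_0)-\sigma(G\hat x))=0$. Taking the inner product with $x_0-\hat x$ and using the monotonicity of $\sigma$, we get $\sigma(Gx_0)=\sigma(G\hat x)$. Since $\sigma(t)=t(1-s(t))$ is strictly increasing where $s<1$, it follows that $s(Gx_0)=s(G\hat x)$. Hence $x_1=\hat x$ as well.

## 6. CONCLUDING REMARKS

A tighter majorant and a better asymptotic rate do not guarantee fewer iterations. For the Huber potential, either form can be faster than the other by a factor of order $\kappa$. The multiplicative form keeps one global advantage: in (11) its loss enters through the sum $m+\kappa$, while that of the additive form enters through the product $m\kappa$.

Both iterations are invariant under invertible linear changes of $x$. The examples can therefore be written as denoising problems, with $A=I$ and a general $G$. After adding one decoupled unknown, they can also be written with a general $A$ and with $G$ the first-order difference operator of a signal.

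The examples are worst-case constructions in exact arithmetic, so they do not conflict with the experiments of [3, 4]. We have not shown that such delays occur when $A$ is a convolution and $G$ is at the same time a difference operator.

## 7. REFERENCES

[1] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, no. 3, 1992.

[2] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization," *IEEE Trans. Image Process.*, vol. 4, no. 7, 1995.

[3] M. Nikolova and M. Ng, "Comparison of the main forms of half-quadratic regularization," in *Proc. IEEE ICIP*, 2002.

[4] M. Nikolova and M. Ng, "Analysis of half-quadratic minimization methods for signal and image recovery," *SIAM J. Sci. Comput.*, vol. 27, no. 3, 2005.

[5] J. de Leeuw and K. Lange, "Sharp quadratic majorization in one dimension," *Comput. Statist. Data Anal.*, vol. 53, no. 7, 2009.

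[6] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," *IEEE Trans. Image Process.*, vol. 15, no. 5, 2006.

[7] T. F. Chan and P. Mulet, "On the convergence of the lagged diffusivity fixed point method in total variation image restoration," *SIAM J. Numer. Anal.*, vol. 36, no. 2, 1999.

[8] A. Beck, "On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes," *SIAM J. Optim.*, vol. 25, no. 1, 2015.

[9] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, "Iteration complexity analysis of block coordinate descent methods," arXiv:1310.6957.

[10] C. Kümmerle, C. Mayrink Verdun, and D. Stöger, "Iteratively reweighted least squares for basis pursuit with global linear convergence rate," in *Proc. NeurIPS*, 2021.

[11] D. Straszak and N. K. Vishnoi, "IRLS and slime mold: equivalence and convergence," arXiv:1601.02712.

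[12] A. Ene and A. Vladu, "Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares," arXiv:1902.06391.

[13] A. Greenbaum, V. Pták, and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM J. Matrix Anal. Appl.*, vol. 17, no. 3, 1996.

[14] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, 2009.

[15] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[17] R. B. Schnabel, "Quasi-Newton methods using multiple secant equations," Tech. Rep., University of Colorado, Boulder, 1983.
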